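# Hybrid Reinforcement Learning When the Behavior Policy Goes First

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid reinforcement learning (RL) with adversarial losses, the learner and a fixed behavior policy face the same loss function, and both trajectories are revealed when the episode ends. We ask what changes if the behavior trajectory is revealed first.

For multi-armed bandits (MABs), we determine the minimax regret up to logarithmic factors for every behavior policy and every horizon. With a uniform behavior policy on $A$ arms, it falls from $\sqrt{AT}$ to $\min\{(A^2T)^{1/3},A^2\}$. A single untuned algorithm has regret $\widetilde O(\mathcal C^2)$, independent of $T$, against every comparator with coverage ratio $\mathcal C$, and the square is necessary.

For Markov decision processes (MDPs) with known transitions, we prove a dichotomy. For every MDP, behavior policy and number of behavior trajectories per episode, the regret against covered policies is either $O(\log T)$ or $\Theta(\sqrt T)$. A path-covering condition decides which. In a generic MDP with $S$ states, bounded regret takes exactly $S-1$ behavior trajectories.

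## 1. Introduction

Hybrid RL combines the learner's own experience with data from a behavior policy. In a stationary environment, that data can be collected in advance (Xie et al., 2021). When losses change arbitrarily, old data says nothing about current losses. Cheng et al. (2026) therefore run the behavior policy alongside the learner. They obtain $\sqrt T$ regret, with a coefficient that improves when the comparator is well covered.

Their model leaves a choice of timing unexamined. The behavior policy does not depend on the learner, so it could run its episode first, as when an incumbent system serves a request just before an experimental one. We call this a *head start*. The learner receives the same observations and still has no control over the behavior trajectory. Only the order changes.

> How much is a head start worth, and how does the answer depend on the behavior policy and the MDP?

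Our contributions are as follows.

- **Tight rates for every behavior policy.** In MABs, the head start replaces the number of arms by an effective number $k^*$ that shrinks with $T$, until the regret saturates (Theorem 1). Without the head start, or without on-policy feedback, the minimax regret remains $\Omega(\sqrt{AT})$.
- **Horizon-free single-policy concentrability.** Regret against each comparator can be bounded through its own coverage ratio, with no dependence on $T$ (Theorem 2).
- **A dichotomy for MDPs.** Coverage alone does not give these gains in MDPs. We characterize exactly when a head start removes the $\sqrt T$ term (Theorem 3). With one behavior trajectory, it always does so in two-state MDPs and can fail with three states.

| Setup | Simultaneous feedback | Head start (**this paper**) |
|---|---|---|
| MAB, any behavior policy, all comparators | $\Theta(\sqrt{AT})$ | $\widetilde\Theta(\min\{\sqrt{k^*T},\,1/(\mu_1\mu_2)\})$ |
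| MAB, uniform behavior policy | $\Theta(\sqrt{AT})$ | $\widetilde\Theta(\min\{(A^2T)^{1/3},\,A^2\})$ |
| MAB, comparator with coverage $\mathcal C$ | $\widetilde O(\sqrt T\min\{A,\sqrt{\mathcal C}\})$ | $8\,\mathcal C^2\ln^2(eA\mathcal C)$ |
| MDP, known transition, covered comparators | $\widetilde O(\sqrt{H\mathcal CT})$ | $O(1)$ if width $\le2$, otherwise $\Theta(\sqrt T)$ |

*Table 1.* Results for $T\ge A$ and one behavior trajectory. Here $\mu_1,\mu_2$ are the two smallest behavior probabilities. The last two simultaneous bounds are from Cheng et al. (2026).

## 2. Related Work

**Off-policy and hybrid learning.** Gabbianelli et al. (2023) introduced adversarial off-policy learning and its coverage ratio. Bacchiocchi et al. (2024) extended it to MDPs, and Cheng et al. (2026) added on-policy feedback and unknown transitions. In all three, feedback arrives after the learner acts.

**Probes and lookahead.** Bhaskara et al. (2023) let the learner choose several actions and take the best one. They obtain constant regret for online linear optimization and, with three probes, for stochastic bandits. The closest work is Guan (2026), who obtains $O(A)$ regret in adversarial bandits when the learner chooses two arms, observes their contrast and pays the smaller loss. We borrow from these papers the principle that a same-round gain can cancel the stability term.

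Di Gregorio et al. (2026) and Bacchiocchi et al. (2026) study limited query budgets, and Merlis (2024) studies lookahead in stochastic MDPs. Our learner chooses no probes, and in an MDP it sees only sampled trajectories. These restrictions produce the $T^{1/3}$ regime and the dichotomy.

**Techniques.** Our switching rule combines the guessing trick of Cover (1987) with the acceptance ratio of Barker (1965). Estimating losses relative to an anchor appears in Cesa-Bianchi & Shamir (2018), Thune & Seldin (2018) and Guan (2026). One of our estimators has the doubly robust form of Dudík et al. (2011). Classifying problems through neighboring decisions follows the theory of partial monitoring (Bartók et al., 2014).

## 3. Multi-Armed Bandits

### 3.1. Preliminaries

**Interaction protocol.** There are $A\ge2$ arms and a known behavior policy $\mu$, indexed so that $\mu_1\le\dots\le\mu_A$. Losses $\ell_1,\dots,\ell_T\in[0,1]^A$ are fixed in advance. In round $t$:

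1. An arm $b_t\sim\mu$ is drawn, and the learner sees $(b_t,\ell_t(b_t))$.
2. The learner plays an arm $I_t$, and then sees $\ell_t(I_t)$.

Exchanging the two steps gives the model of Cheng et al. (2026).

**Regret and coverage.** For a distribution $\pi$ on arms, let
$$R(\pi)=\sum_{t=1}^T\big(\ell_t(I_t)-\langle\pi,\ell_t\rangle\big),\qquad \mathcal C(\pi)=\sum_x\frac{\pi_x}{\mu_x},$$
with $0/0=0$. The minimax regret is $R^*(\mu,T)=\inf_{\rm alg}\sup_{\ell,\pi}\mathbb E R(\pi)$. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds and $D_\psi$ for the Bregman divergence. Within a round we drop $t$ and write $\ell_x$ for $\ell_t(x)$.

### 3.2. MAB with a Head Start

#### 3.2.1. Challenge and Insights

Seeing one loss does not reveal whether that arm is good, since all losses may share a large common fluctuation. Still, moving to the observed arm more often when its loss is small yields an expected gain that is quadratic in the loss *differences*. Two observations from the same round cancel the common fluctuation, so estimation variance can be made quadratic in the differences too.

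The behavior policy limits both effects, as a heuristic calculation shows. Suppose $k$ competitive arms each have behavior probability $\epsilon$, and their differences fluctuate at scale $s$. Learning from pairs costs about $s\sqrt{T/\epsilon}$, while switching gains about $k\epsilon s^2T$. The worst $s$ leaves regret $1/(k\epsilon^2)$. Ordinary bandit learning costs $\sqrt{kT}$. The two costs agree at $\epsilon=(k^3T)^{-1/4}$.

**Definition 1** (Effective number of arms).
$$k^*=\min\Big\{k\in\{1,2,\dots\}:\ \big|\{x:\mu_x<(k^3T)^{-1/4}\}\big|\le k\Big\}.$$

#### 3.2.2. Our Design and Main Results

All our bandit algorithms use follow-the-regularized-leader (FTRL) with the same switching rule.

---
**Algorithm 1** FTRL with a Head Start

**Input:** a compact convex subset $\Omega$ of the simplex, a regularizer $\psi$, and an estimator. In each round $t$:

1. Compute $p=\operatorname{argmin}_{p'\in\Omega}\langle p',\sum_{s<t}\widehat\ell_s\rangle+\psi(p')$.
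2. Observe $(b,\ell_b)$. Independently draw $a\sim p$ and a fair bit $\chi$.
3. If $\chi=1$, play $a$. If $\chi=0$, play $b$ with probability $(1-\ell_b)\frac{p_b\mu_a}{p_a\mu_b+p_b\mu_a}$, and play $a$ otherwise.
4. Construct $\widehat\ell_t$.
---

**Lemma 1** (Switching gain). *Let*
$$K_{xy}=\frac{p_xp_y\mu_x\mu_y}{p_x\mu_y+p_y\mu_x},\qquad \mathcal E_t=\sum_{x,y}K_{xy}(\ell_x-\ell_y)^2 .$$
*Then $\mathbb E_t\,\ell_t(I_t)=\langle p,\ell_t\rangle-\mathcal E_t/4$.*

*Proof.* Switching changes the expected loss by $\frac12\sum_{x,y}K_{xy}(1-\ell_y)(\ell_y-\ell_x)$. Since $K$ is symmetric, averaging the terms $(x,y)$ and $(y,x)$ gives $-\mathcal E_t/4$. ∎

The main difficulty is to attain $\sqrt{k^*T}$ when the learner's weights lie on many scales. We use the soft count
$$N_X(p,s)=\sum_{y\in X}\frac{p_y}{p_y+s}$$
of the arms in $X$ with weight at least $s$, and regularize by $-\sum_s\ln N_X(p,s)$ over dyadic $s$. An arm with few peers is estimated on-policy. An arm with many peers is estimated relative to them, and the switching gain among those peers pays for the variance.

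**Theorem 1.** *There are absolute constants $c,c'>0$ such that, for every $\mu$ and $T$,*
$$c\min\Big\{T,\sqrt{k^*T},\frac1{\mu_1\mu_2}\Big\}\le R^*(\mu,T)\le\min\Big\{T,\ c'\sqrt{k^*T}\ln^2(AT),\ \frac{16\ln A}{\mu_1\mu_2}\Big\}.$$

For uniform $\mu$, we have $k^*=\min\{A,\lceil(A^4/T)^{1/3}\rceil\}$. Up to logarithms, the regret is therefore $(A^2T)^{1/3}$ for $A\le T\le A^4$, and $A^2$ afterwards.

*Remark 1.* If either the head start or the on-policy observation is removed, the minimax regret is $\Omega(\min\{T,\sqrt{AT}\})$ for every $\mu$ (Appendix A.3). Thus the two streams together do better than either can alone.

Theorem 1 treats all comparators alike. Squaring a weighted entropy gives a bound that adapts to each one.

**Theorem 2.** *An instance of Algorithm 1 that depends only on $\mu$ guarantees, for all $T$ and all $\pi$,*
$$\mathbb E R(\pi)\le8\,\mathcal C(\pi)^2\ln^2\big(eA\,\mathcal C(\pi)\big).$$
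*Conversely, suppose two arms have behavior probability $1/C$ and $T\ge C^4$. Then every algorithm has worst-case regret $\Omega(C^2)$ against one of them.*

## 4. Markov Decision Process

### 4.1. Preliminaries

**Interaction protocol.** The MDP has $H$ steps, $S$ states, $A$ actions, a fixed initial state and a transition function $P$. Losses $\ell_t(h,s,a)\in[0,1]$ are fixed in advance. In episode $t$, the learner first sees $m\ge1$ independent trajectories of a known Markov policy $\pi^{\rm B}$, with their losses under $\ell_t$. It then chooses $\pi_t$, runs it with fresh transition randomness, and sees its own trajectory and losses.

**Regret and coverage.** Let $q^\pi$ be the occupancy measure of $\pi$ on triples $x=(h,s,a)$, and let $q^{\rm B}=q^{\pi^{\rm B}}$. Then
$$R(\pi)=\sum_t\langle q^{\pi_t}-q^\pi,\ell_t\rangle,\qquad\mathcal C(\pi)=\sum_x\frac{q^\pi(x)}{q^{\rm B}(x)}.$$
A policy is *covered* if $\mathcal C(\pi)<\infty$. Let $R^*_m(T)$ be the minimax expected regret against covered policies.

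**Neighbors.** Let $\Sigma$ be the set of deterministic policies that use only actions in the support of $\pi^{\rm B}$. Put $V=\{q^\sigma:\sigma\in\Sigma\}$. The covered occupancy measures form the convex hull of $V$.

Distinct $u,y\in V$ are *neighbors* if they are induced by policies in $\Sigma$ that differ at exactly one pair $(h,s)$. A *path of $u$* is a trajectory with positive probability under a deterministic policy inducing $u$. Paths of $\pi^{\rm B}$ are defined likewise.

### 4.2. Known Transition

In a bandit, two observations reveal the difference between two arms exactly. In an MDP, the difference between two policies may involve more triples than one episode can visit.

**Definition 2.** A member $u$ of a neighboring pair $\{u,y\}$ *measures* the pair if $\operatorname{supp}(y-u)$ is contained in the union of one path of $u$ and $m$ paths of $\pi^{\rm B}$.

**Theorem 3** (Dichotomy). *Fix a known $P$, a behavior policy $\pi^{\rm B}$ and $m\ge1$.*

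1. *If every neighboring pair is measured by both members, then $R^*_m(T)=O(1)$.*
2. *If every neighboring pair is measured by at least one member, then $R^*_m(T)=O(\log T)$.*
3. *If some neighboring pair is measured by neither member, then $R^*_m(T)=\Theta(\sqrt T)$.*

*The constants depend on $P$, $\pi^{\rm B}$ and $m$.*

For the upper bounds, we express every policy relative to the current leader through the leader's neighbors. Switching between the leader and its neighbors then pays for all estimation. For the lower bound, we add noise orthogonal to $y-u$. It does not change the comparison between the two policies, but it hides that comparison whenever one relevant triple is unobserved.

In two main cases the condition reduces to counting. Define the *width* $W$ as the largest number of triples, at a single step $h$, on which two neighbors differ. Set $W=0$ if there are no neighbors.

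**Corollary 1.** *Suppose that $m=1$, or that all transition probabilities are positive. Then $R^*_m(T)=O(1)$ if $W\le m+1$, and $R^*_m(T)=\Theta(\sqrt T)$ otherwise.*

Deterministic MDPs, two-state MDPs and MDPs whose transitions ignore the action all have $W\le2$. One behavior trajectory suffices for them.

Now let $S,H\ge2$, and let $\pi^{\rm B}$ randomize at the initial state. A generic positive $P$ has $W=S$, because two initial actions have next-state distributions that differ in every entry. The least $m$ giving bounded regret is then $S-1$.

### 4.3. Unknown Transition

Knowledge of $P$ is necessary for these gains.

**Proposition 1.** *With unknown transitions, the minimax regret is $\Omega(\sqrt{T/m})$, even when $H=S=A=2$ and $\pi^{\rm B}$ is uniform.*

*Proof.* In every episode, give loss 1 to one state at step 2 and loss 0 to everything else. The two initial actions reach that state with probabilities $\frac12$ and $\frac12\pm\Delta$, where $\Delta=1/(7\sqrt{(m+1)T})$. The two interactions have KL divergence at most $22\Delta^2(m+1)T<\frac12$. By Pinsker's inequality, the two regrets sum to at least $\Delta T/2$. ∎

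Both of these MDPs admit bounded regret when $P$ is known. With a head start, knowing the transitions therefore changes the exponent of $T$.

## 5. Conclusion

Revealing the behavior trajectory first changes the attainable rates in adversarial hybrid RL. We determined these rates for every bandit behavior policy, and the exponent of $T$ for every MDP with known transitions. Three questions remain.

- Can the logarithmic gaps in Theorems 1 and 2 be closed?
- What is the exact growth when case 2 of Theorem 3 applies but case 1 does not? This can occur only for $m\ge2$.
- What are the best constants in Theorem 3? Ours can be exponential in the size of the MDP, and our MDP algorithm enumerates deterministic policies.

## A. MAB

The upper bounds use the *local rates* $\eta_x$ of Lemma 4 in Appendix C. Suppose $\mathbb E_t\widehat\ell_t-\ell_t$ is a multiple of the all-ones vector and $\eta_x\widehat\ell_t(x)\ge-\frac12$. Lemmas 1 and 4 then give, for $\pi\in\Omega$,
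$$\mathbb ER(\pi)\le\psi(\pi)-\min_\Omega\psi+\mathbb E\sum_t\Big(\mathrm{Stab}_t-\frac{\mathcal E_t}4\Big),\qquad \mathrm{Stab}_t=\sum_x\eta_xp_x\,\mathbb E_t\widehat\ell_t(x)^2.\tag{1}$$

### A.1. Horizon-Free Upper Bounds

Discard arms with $\mu_x=0$. The claimed bounds are infinite whenever such arms matter. Let $\Omega$ be the simplex on the remaining arms, and use
$$\widehat\ell(x)=2\chi\sum_{y\ne x}\frac{p_y\,\mathbf 1\{\{a,b\}=\{x,y\}\}}{p_x\mu_y+p_y\mu_x}(\ell_x-\ell_y).$$
This is computable because $a$ is played when $\chi=1$. The events in the sum are disjoint, and each denominator is the probability of its event. Hence
$$\mathbb E_t\widehat\ell(x)=\ell_x-\langle p,\ell\rangle,\qquad|\widehat\ell(x)|\le\frac2{\mu_x},\qquad p_x\mathbb E_t\widehat\ell(x)^2=2\sum_{y\neq x}\frac{p_yK_{xy}}{\mu_x\mu_y}(\ell_x-\ell_y)^2.\tag{2}$$

**The bound $16\ln A/(\mu_1\mu_2)$.** Take $\psi(p)=\frac{16}{\mu_1\mu_2}\sum_xp_x\ln p_x$, which has local rates $\eta_x=\mu_1\mu_2/8$. For $x\ne y$ we have $\mu_x\mu_y\ge\mu_1\mu_2$. So (2) gives $\eta_x|\widehat\ell(x)|\le\frac14$ and $\mathrm{Stab}_t\le\mathcal E_t/4$. Now apply (1). ∎

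**The upper bound of Theorem 2.** Let
$$F(p)=\sum_x\frac{p_x}{\mu_x}\ln\frac{eAp_x}{\mu_x},\qquad\psi=8F^2.$$
Jensen's inequality and $\mathcal C(p)\ge1$ give $F(p)\ge\mathcal C(p)\ln(e\,\mathcal C(p))\ge\mathcal C(p)$. Also $F(p)\le\mathcal C(p)\ln(eA\,\mathcal C(p))$.

Since $F$ is convex and positive, $\psi$ is convex. Its infinite slope at the boundary keeps all iterates positive. Moreover,
$$D_\psi(p',p)=16F(p)D_F(p',p)+8\big(F(p')-F(p)\big)^2\ge16F(p)D_F(p',p).$$
Up to a linear term, $F(p)=\sum_x\mu_x^{-1}p_x\ln p_x$. Hence $\eta_x=\mu_x/(8F(p))$ are local rates. By (2), $\eta_x|\widehat\ell(x)|\le\frac14$ and
$$\mathrm{Stab}_t=\frac1{4F(p)}\sum_{x,y}\frac{p_y}{\mu_y}K_{xy}(\ell_x-\ell_y)^2\le\frac{\mathcal E_t}4 .$$
So (1) gives $\mathbb ER(\pi)\le8F(\pi)^2$. ∎

### A.2. The $\sqrt{k^*T}$ Upper Bound

Write $k=k^*$. We may assume $k\le T$, since otherwise the trivial bound $T$ suffices. Set
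$$\epsilon=(k^3T)^{-1/4},\qquad G=\{x:\mu_x\ge\epsilon\},\qquad\eta=\frac{k\epsilon^2}{72}=\frac1{72\sqrt{kT}}.$$
By Definition 1, $|G^c|\le k$.

**Regularizer.** Let $\Omega$ consist of the distributions with all $p_x\ge1/(AT)$. Let $\mathcal D=\{2^{-j}:j=0,\dots,\lfloor\log_2(AT)\rfloor\}$. Omitting an empty group, define
$$\psi(p)=-\frac1\eta\sum_{X\in\{G,G^c\}}\ \sum_{s\in\mathcal D}\ln N_X(p,s).$$
Each $N_X$ is concave in $p$ and takes values in $[1/(2AT),A]$. So $\psi$ is convex, with range $O(\ln^2(AT)/\eta)$.

Fix $X$ and $s$, and write $N=N_X(\cdot,s)$. The inequality $-\ln z\ge1-z$ gives
$$D_{-\ln N}(p',p)\ge\frac{D_{-N}(p',p)}{N(p)}=\frac1{N(p)}\sum_{x\in X}\frac{s\,(p'_x-p_x)^2}{(p_x+s)^2(p'_x+s)}.$$
For $x\in X$, put $n_x=N_X(p,p_x)$ and keep only the term with $s\in[p_x,2p_x)$. For this $s$,
$$N(p)\le n_x,\qquad \frac s{(p_x+s)^2}\ge\frac2{9p_x},\qquad p'_x+s\le2(p'_x+p_x).$$
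Therefore $\eta_x=9\eta\,n_xp_x$ are local rates.

**Arms with $n_x\le k$.** These include all of $G^c$. Use the unbiased, nonnegative estimator $\widehat\ell(x)=2\chi\mathbf 1\{a=x\}\ell_x/p_x$. It contributes at most $18\eta kp_x$ to $\mathrm{Stab}_t$.

**Arms with $n_x>k$.** These lie in $G$. Use
$$\widehat\ell(x)=\frac{2\chi\mathbf 1\{a\in G\}}{n_x(p_a+p_x)}\Big[\ell_a+\frac{\mathbf 1\{b=x\}}{\mu_x}(\ell_x-\ell_a)\Big].$$
Given $a=y$, the bracket has mean $\ell_x$ and second moment at most $1+(\ell_x-\ell_y)^2/\epsilon$. The estimator is thus unbiased, by the definition of $n_x$. It also satisfies
$$\eta_x\widehat\ell(x)\ge-18\eta/\epsilon=-\tfrac14(k/T)^{1/4}\ge-\tfrac14 .$$
For $x,y\in G$ we have $K_{xy}\ge\epsilon p_xp_y/(p_x+p_y)$. Consequently,
$$\eta_xp_x\mathbb E_t\widehat\ell(x)^2\le\frac{18\eta}{n_x}\sum_{y\in G}\frac{p_xp_y}{p_x+p_y}\Big(1+\frac{(\ell_x-\ell_y)^2}\epsilon\Big)\le18\eta p_x+\frac{18\eta}{k\epsilon^2}\sum_yK_{xy}(\ell_x-\ell_y)^2 .$$

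**Combining the pieces.** Summing over arms gives $\mathrm{Stab}_t\le18\eta k+\mathcal E_t/4$. Mixing a comparator with weight $1/T$ of the uniform distribution puts it in $\Omega$ and costs at most 1. Now (1) bounds the regret by
$$1+O(\ln^2(AT)/\eta)+18\eta kT=O\big(\sqrt{kT}\ln^2(AT)\big).\qquad∎$$

### A.3. Lower Bounds

**Lemma 2.** *Let $U$ be a set of $k\ge2$ arms and let $r\in U$. Put $\beta=\mu(U)$ and $\beta'=\mu(U\setminus\{r\})$. For every algorithm, there are a loss sequence and an arm in $U$ against which the expected regret is $\Omega(\min\{T,\sqrt{kT},k/(\beta\beta')\})$.*

*Proof.* Set
$$\Delta=10^{-5}\min\Big\{1,\sqrt{\frac kT},\frac k{\beta\beta'T}\Big\},\quad\gamma=\min\Big\{\frac14,\frac\Delta{50\beta'}\Big\},\quad\rho=1-\gamma,\quad\kappa=\frac\rho{\sqrt{2-\rho^2}}.$$
Then $\frac12<\rho^2\le\kappa\le1$. Put $\kappa_r=\kappa$, and $\kappa_x=1$ for $x\ne r$.

Independently in each round, draw jointly Gaussian standard normals $(X_x)_{x\in U}$ with pairwise correlation $\rho$. In environment $i\in U$, let
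$$\ell_x=\Phi(\kappa_xX_x-\Delta\mathbf 1\{x=i\})\qquad(x\in U),$$
where $\Phi$ is the normal distribution function. Arms outside $U$ have loss 1. Environment 0 has no shift, and we write $\ell^0$ for the unshifted losses. We repeatedly use $\mathbb E\Phi(z+sZ)=\Phi(z/\sqrt{1+s^2})$ for standard normal $Z$.

*Step 1: the head start gains little.* Condition on $b$ and, if $b\in U$, on $X_b$. For $x\in U$, the conditional mean of $\ell^0_x$ is as follows.

- If $b\notin U$, it is $\frac12$.
- If $b=r$, it is $\Phi(\kappa X_r)$ for every $x$.
- Otherwise it is $\Phi(\lambda X_b)$, where $\lambda$ is $1$, $\kappa$ or $\kappa\rho/\sqrt{1+\kappa^2(1-\rho^2)}$.

In the last case, $\lambda\in[\kappa^2,1]\subseteq[1-4\gamma,1]$. So every conditional mean is at least $\Phi(X_b)-4\gamma\max\{X_b,0\}/\sqrt{2\pi}$, which has expectation at least $\frac12-\gamma$. It follows that $\mathbb E_i\ell^0_t(I_t)\ge\frac12-\beta'\gamma$ in every environment.

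The shift lowers the loss of arm $i$ by at most $0.4\Delta$ pointwise. It lowers its mean by at least $\Phi(\Delta/\sqrt2)-\frac12\ge0.26\Delta$. If $T_i$ counts the plays of $i$, then
$$\mathbb E_iR(i)\ge0.26\Delta T-0.4\Delta\,\mathbb E_iT_i-\beta'\gamma T.\tag{3}$$

*Step 2: the best arm stays hidden.* Observing $\ell_x$ is equivalent to observing $X_x$ with a shift of at most $2\Delta$, present only when $x=i$. So the first observation from $U$ in a round contributes at most $2\Delta^2$ to $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$.

A second, distinct observation from $U$ requires $b\in U$. Its conditional variance is $1-\rho^2\ge\gamma$. Its conditional mean shifts by at most $2\Delta$, and only for two values of $i$. By the chain rule,
$$\frac1k\sum_{i\in U}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{T\Delta^2}k\Big(2+\frac{4\beta}\gamma\Big)\le\frac Tk\big(18\Delta^2+200\beta\beta'\Delta\big)\le0.005 .$$
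Pinsker's inequality gives $\frac1k\sum_i\mathbb E_iT_i\le(1/k+0.05)T\le0.55T$. Since $\beta'\gamma\le0.02\Delta$, the average of (3) over $i$ is at least $0.02\Delta T$. Some $i$ and some realization of the losses attain this average. ∎

**The lower bounds of Theorems 1 and 2.** Taking $U=\{1,2\}$ and $r=2$ gives $\Omega(\min\{\sqrt T,1/(\mu_1\mu_2)\})$. This proves Theorem 1 when $k^*=1$.

If $k=k^*\ge2$, minimality gives $k$ arms with $\mu_x<((k-1)^3T)^{-1/4}$. For this set, $k/(\beta\beta')\ge k/\beta^2\ge\sqrt{kT/8}$, so Lemma 2 gives $\Omega(\min\{T,\sqrt{kT}\})$.

For Theorem 2, let $U$ consist of the two given arms. ∎

**Proof of Remark 1.** Take $U$ to be all arms and $\Delta=10^{-5}\min\{1,\sqrt{A/T}\}$. Without a head start, the last term of (3) disappears, and we take $\gamma=\frac14$. Without on-policy feedback, there is no second observation in Step 2, and we take $\gamma=\Delta/50$. ∎

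## B. MDP

### B.1. Upper Bounds

**Lemma 3.** *For all $u,z\in V$, there are $c^u_{z,y}\ge0$ such that $z-u=\sum_yc^u_{z,y}(y-u)$, where $y$ ranges over the neighbors of $u$.*

*Proof.* Let $\sigma,\pi\in\Sigma$ induce $u,z$. Redefine $\sigma$ to agree with $\pi$ at the states it never reaches. This does not change $u$. Write $z_h(s)$ and $u_h(s)$ for state marginals. For every loss $\ell$, the performance difference identity (Kakade & Langford, 2002) states that
$$\langle z-u,\ell\rangle=\sum_{h,s}z_h(s)\,\mathrm{Adv}^\sigma_h(s,\pi_h(s)),$$
where $\mathrm{Adv}^\sigma$ is the advantage function of $\sigma$ under $\ell$.

Terms with $\pi_h(s)=\sigma_h(s)$ vanish. In every other term, $u_h(s)>0$, and changing $\sigma_h(s)$ to $\pi_h(s)$ gives a neighbor $y$ of $u$. The advantage then equals $\langle y-u,\ell\rangle/u_h(s)$. Since $\ell$ is arbitrary, the claim follows. ∎

Fix these coefficients and choose $\Gamma\ge1$ with $\sum_yc^u_{z,y}\le\Gamma$ for all $u,z$. Put
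$$N=|V|,\qquad\alpha=\frac1{3N\Gamma},\qquad L=\frac H{\min\{q^{\rm B}(x):q^{\rm B}(x)>0\}}.$$

We run FTRL over distributions $p$ on $V$. In each episode, let $u$ maximize $p_u$, so that $p_u\ge1/N$. For each neighbor $y$ of $u$, define
$$w_y=\sum_zp_zc^u_{z,y},\qquad D_y=\langle y-u,\ell_t\rangle .$$
Then $\sum_yw_y\le\Gamma$ and $\sum_yw_yD_y=\sum_zp_z\langle z-u,\ell_t\rangle$. All iterates below are positive, so neighbors with $w_y=0$ can be ignored.

**Switching.** From the first behavior trajectory $x_1,\dots,x_H$, compute
$$\widetilde D_y=\sum_h\frac{(y-u)(x_h)\,\ell_t(x_h)}{q^{\rm B}(x_h)}.$$
It is unbiased for $D_y$, and $|\widetilde D_y|\le L$. With $\delta$ denoting a point mass, play an element of $V$ drawn from
$$p'=(1-\alpha)p+\alpha\delta_u+\alpha\sum_yw_y\Big(1-\frac{\widetilde D_y}{2L}\Big)(\delta_y-\delta_u).$$
This has total mass one and dominates the measure $\underline p=\frac1{2N}\delta_u+\frac\alpha2\sum_yw_y\delta_y$. In particular, it is a distribution. The learner's expected loss is
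$$\sum_zp_z\langle z,\ell_t\rangle-\frac\alpha{2L}\sum_yw_yD_y^2.\tag{4}$$

We implement the draw as follows. With probability $\underline p(z)$, independently of the behavior trajectories, play $z$ and call the episode *marked*. With the remaining probability, sample from $p'-\underline p$ after normalizing it.

**Estimation.** For each $y$, choose a member that measures $\{u,y\}$, preferring $u$. Fix $m+1$ paths that witness this. Let $E_y$ be the event that the episode is marked, this member is played, and all trajectories follow those paths.

On $E_y$, the learner observes $D_y$ exactly. The conditional probability $\nu_y$ of $E_y$ is known and does not depend on $\ell_t$. For some constant $\nu>0$, we have $\nu_y\ge\nu$ in case 1 and $\nu_y\ge\nu w_y$ in case 2. Use
$$\widehat\ell(z)=\sum_yc^u_{z,y}D_y\frac{\mathbf 1\{E_y\}}{\nu_y},\qquad\text{so that}\qquad\mathbb E_t\widehat\ell(z)=\langle z-u,\ell_t\rangle .$$

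**Case 1.** Here $|\widehat\ell(z)|\le\Gamma H/\nu$. By Cauchy–Schwarz,
$$\sum_zp_z\mathbb E_t\widehat\ell(z)^2\le\frac\Gamma\nu\sum_yw_yD_y^2 .$$
Apply Lemma 4 with the entropy regularizer. For a small enough constant $\eta$, its hypothesis holds and the gain in (4) cancels the stability term. The regret is at most $\ln N/\eta$.

**Case 2.** Here $\sum_zp_z|\widehat\ell(z)|\le\sum_yw_y|D_y|\mathbf 1\{E_y\}/\nu_y\le NH/\nu$. Squaring the first inequality and applying Cauchy–Schwarz gives
$$\sum_zp_z^2\,\mathbb E_t\widehat\ell(z)^2\le N\sum_y\frac{w_y^2D_y^2}{\nu_y}\le\frac N\nu\sum_yw_yD_y^2 .$$
Apply Lemma 4 with the log-barrier on the distributions with all $p_z\ge1/(NT)$. Again a small constant $\eta$ cancels the stability term. Including the cost of truncation, the regret is at most $H+N\ln(NT)/\eta$.

**Case 3.** On-policy feedback alone gives $O(\sqrt T)$ regret in any fixed MDP with known transitions (Zimin & Neu, 2013). ∎

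### B.2. Lower Bound

Let $\{u,y\}$ be measured by neither member, and let $\sigma,\sigma'$ be policies witnessing that they are neighbors. Put $v=y-u$ and $J=\operatorname{supp}v$.

By drawing its actions in advance, the learner can be assumed to play a deterministic policy in each episode. Denote its occupancy measure by $z_t$. Let $T_u$, $T_y$ and $T_o$ count the episodes in which $z_t$ is $u$, $y$ or anything else.

**Construction.** Let $\ell^0$ equal $\frac14$ on the triples prescribed by $\sigma$ or $\sigma'$, and $\frac34$ elsewhere. Then $u$ and $y$ tie. Every other deterministic occupancy measure is worse by at least some $2g>0$.

Let $Z$ have density $\varphi^2$ on the subspace $\{Z\in\mathbb R^J:\langle v,Z\rangle=0\}$, where $\varphi\ge0$ is smooth and supported in a small ball around zero. Let $\xi$ be an independent random sign. With fresh draws in each episode, set
$$\ell_t=\ell^0+Z+\varepsilon\xi\,v/\|v\|_2^2,\qquad\text{so that}\qquad\langle v,\ell_t\rangle=\varepsilon\xi .$$
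If the ball and $\varepsilon$ are small, all losses lie in $[0,1]$. Every other deterministic occupancy measure also remains worse than both $u$ and $y$ by at least $g$.

The sign is fair under $\mathbb P_0$. Under $\mathbb P_\pm$ it has mean $\pm\theta$, where $\theta\le\frac12$. The one-episode likelihood ratios relative to $\mathbb P_0$ are $1\pm\theta\xi$. Put $\Delta=\theta\varepsilon$.

**Step 1: one missing coordinate hides the sign.** For $j\in J$, let $\ell_{-j}$ be the restriction of $\ell_t$ to $J\setminus\{j\}$. Since $v_j\ne0$, deleting coordinate $j$ maps the subspace bijectively onto $\mathbb R^{J\setminus\{j\}}$. So the densities $f_\pm$ of $\ell_{-j}$ given $\xi=\pm1$ have square roots that are $O(\varepsilon)$-translates of one smooth, compactly supported function. Hence
$$\mathbb E_0\big[\mathbb E_0[\xi\mid\ell_{-j}]^2\big]=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=O(\varepsilon^2).$$

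Fix the past. Let $\mathcal O$ be the current episode's transcript, including $z_t$, and put $\bar\xi=\mathbb E_0[\xi\mid\mathcal O]$. Order $J$, and let $B_j$ be the event that $j$ is its first unvisited element.

The event $B_j$ is determined by $\mathcal O$. Both $B_j$ and the transcript on $B_j$ are functions of $\ell_{-j}$ and of randomness independent of $(Z,\xi)$. Conditional Jensen therefore bounds $\mathbb E_0[\bar\xi^2\mathbf 1\{B_j\}]$ by the last display.

If $z_t\in\{u,y\}$, some $B_j$ occurs, because neither member measures the pair. Summing over $j$ gives a constant $c_0\ge1/g$ such that
$$\mathbb E_0\big[\bar\xi^2\,\mathbf 1\{z_t\in\{u,y\}\}\big]\le c_0^2\varepsilon^2.\tag{5}$$

Choose $\Delta=1/(8c_0\sqrt T)$ and $\varepsilon^2=\Delta/(12c_0)$, so that $\theta^2=3/(2\sqrt T)$. For large $T$, all smallness conditions hold and $\Delta\le g$.

**Step 2: regret.** Given the past, (5) and Cauchy–Schwarz yield
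$$\mathbb E_+[\varepsilon\xi\mathbf 1\{z_t=y\}]=\varepsilon\,\mathbb E_0[\bar\xi\,\mathbf 1\{z_t=y\}]+\Delta\,\mathbb P_0(z_t=y)\ge-\frac\Delta{12}+\frac23\Delta\,\mathbb P_+(z_t=y).$$
The symmetric bound holds under $\mathbb P_-$. Summing over episodes,
$$\mathbb E_+R(\sigma)\ge\tfrac23\Delta\,\mathbb E_+T_y+g\,\mathbb E_+T_o-\tfrac{\Delta T}{12},\qquad\mathbb E_-R(\sigma')\ge\tfrac23\Delta\,\mathbb E_-T_u-\tfrac{\Delta T}{12}.\tag{6}$$

**Step 3: information.** Given the past, the transcript has likelihood ratios $1\pm\theta\bar\xi$. Bounding KL divergence by $\chi^2$ divergence, one episode contributes at most
$$\mathbb E_0\frac{4\theta^2\bar\xi^2}{1-\theta\bar\xi}\le8\theta^2\mathbb E_0\bar\xi^2\le8c_0^2\Delta^2+16\theta^2\,\mathbb P_+(z_t\notin\{u,y\}).$$
The last step uses (5) and $\mathbb P_0\le2\mathbb P_+$ within an episode. So the full transcripts satisfy $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac18+24\,\mathbb E_+T_o/\sqrt T$.

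If $\mathbb E_+T_o>\sqrt T/64$, then (6) and $c_0\ge1/g$ give $\mathbb E_+R(\sigma)\ge g\sqrt T/192$. Otherwise the KL divergence is at most $\frac12$, and so is the total variation distance. Then (6) gives
$$\mathbb E_+R(\sigma)+\mathbb E_-R(\sigma')\ge\tfrac23\Delta\,(T-\mathbb E_+T_u+\mathbb E_-T_u)-\tfrac{\Delta T}6\ge\tfrac{\Delta T}6 .$$
In both cases, some fixed loss sequence forces regret $\Omega(\sqrt T)$. ∎

### B.3. Proof of Corollary 1

A path contains one triple per step. So if $W>m+1$, some pair is measured by neither member, and case 3 applies.

Suppose $W\le m+1$. Let neighbors $u,y$ be induced by $\sigma,\sigma'$, which differ at $(h_0,s_0)$, and put $v=y-u$. This vector vanishes before step $h_0$ and has two nonzero entries at that step. Afterwards it is supported on actions of $\sigma$. By symmetry, it suffices to show that $u$ measures the pair.

*Positive transitions.* Let all $m+1$ paths follow $\sigma$ to $(h_0,s_0)$. There the path of $u$ takes the action of $\sigma$, and the others take the action of $\sigma'$. At each later step, assign the at most $m+1$ support triples to different paths. All these paths have positive probability.

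*One behavior trajectory.* The entries of $v$ at step $h$ sum to zero. So they either vanish or equal $\lambda_h(\delta_{x_h^+}-\delta_{x_h^-})$ for some $\lambda_h>0$. For $h\ge h_0$, the state marginal of $v$ at step $h+1$ is
$$\lambda_h\big(P(\cdot\mid x_h^+)-P(\cdot\mid x_h^-)\big).$$
Thus $x_{h+1}^+$ is reachable from $x_h^+$, and $x_{h+1}^-$ is reachable from $x_h^-$. Once $v$ vanishes after step $h_0$, it stays zero. The negative entries therefore lie on one path of $u$. The positive entries lie on one path of $y$, which is also a path of $\pi^{\rm B}$. ∎

## C. Supporting Lemma

Call positive numbers $\eta_x$ *local rates* of $\psi$ at $p$ if
$$D_\psi(p',p)\ge\sum_x\frac{(p'_x-p_x)^2}{\eta_x(p'_x+p_x)}\qquad\text{for all }p'\in\Omega .$$
For $z>-1$, both $(1+z)\ln(1+z)-z$ and $z-\ln(1+z)$ are at least $z^2/(4+2z)$. Applying this in each coordinate gives two examples:

- The entropy regularizer $\eta^{-1}\sum_xp_x\ln p_x$ has local rates $2\eta$.
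- The log-barrier $\eta^{-1}\sum_x\ln(1/p_x)$ has local rates $2\eta p_x$.

**Lemma 4.** *Let $p_t$ be positive FTRL iterates for a convex $\psi$ that is differentiable at each $p_t$, with local rates $\eta_{t,x}$ there. If $\eta_{t,x}\widehat\ell_t(x)\ge-\frac12$ for all $t,x$, then for every $\pi\in\Omega$,*
$$\sum_t\langle p_t-\pi,\widehat\ell_t\rangle\le\psi(\pi)-\min_\Omega\psi+\sum_{t,x}\eta_{t,x}\,p_{t,x}\,\widehat\ell_t(x)^2 .$$

*Proof.* The standard FTRL inequality (Lattimore & Szepesvári, 2020, Chapter 28) bounds the left side by
$$\psi(\pi)-\min_\Omega\psi+\sum_t\Big(\langle p_t-p_{t+1},\widehat\ell_t\rangle-D_\psi(p_{t+1},p_t)\Big).$$
Fix $t,x$, and write $p_{t+1,x}=(1+z)p_{t,x}$ and $r=\eta_{t,x}\widehat\ell_t(x)$. This coordinate contributes at most
$$\frac{p_{t,x}}{\eta_{t,x}}\Big(-rz-\frac{z^2}{2+z}\Big).$$
For $z\le2$, the bracket is at most $-rz-z^2/4\le r^2$. For $z>2$, it is at most $-rz-z/2\le0$. ∎
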